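# Minimax Optimal Clustering in the Latent Semiparametric Mixture Model Without Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent semiparametric mixture model, $p$-dimensional observations become a Gaussian mixture with a common covariance after unknown increasing transformations of their coordinates. When the Bayes rule is $s$-sparse, the CESME algorithm has excess clustering risk $O\{s\log(np)/n\}$, provided that $s=o(\sqrt{n/\log p})$, the clusters are well separated, their number is known, and a good initial value is supplied. We show that, for every fixed number of clusters, the minimax excess risk is of order $\min[1,\{s\log(ep/s)+\log\log n\}/n]$. A rank-based minimum distance estimator attains this rate. It needs no initial value and no moment condition, and it adapts to both the sparsity and the number of clusters. The separation need only exceed that of the best single feature by a fixed amount, and our high-probability bound decays exponentially in the squared separation. The main tool is a dimension-free inequality that bounds the distance between two latent mixtures by a distance between their copulas. The estimator is not computationally efficient.

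## 1 Introduction

Gaussian mixtures support a precise theory of high-dimensional clustering, but measurements such as gene expression levels are seldom Gaussian within a cluster. Zhang et al. (2026a) therefore allowed each feature to be an unknown increasing function of a latent Gaussian mixture coordinate. Their algorithm, CESME, alternates between estimating the transformations and running a sparse EM algorithm. Their Theorem 3.1 bounds its excess clustering risk by a multiple of $s\log(np)/n$.

That theorem is local. It starts from an estimate near one fixed representation of the data, and it leaves open whether the data determine the representation. It also leaves open the optimal rate, and hence the true cost of the unknown transformations. We address both questions.

### 1.1 Formulation and contributions

Let $(z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(z,Y)$, where
$$\mathbb P(z=k)=\lambda_k,\qquad Y\mid z=k\sim N(\mu_k,\Sigma),\qquad k=1,\dots,K.$$
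We observe only $X_{ij}=h_j(Y_{ij})$, $j=1,\dots,p$. Each $h_j$ is unknown and strictly increasing, with inverse $g_j$. Write $\beta=(K,\lambda,\mu,\Sigma)$ and $\gamma_{kl}=\Sigma^{-1}(\mu_k-\mu_l)$. The Bayes rule $G_{\rm opt}$ assigns $x$ to a cluster $k$ such that $L_{kl}(g(x))\ge0$ for all $l$, where
$$L_{kl}(y)=\gamma_{kl}^\top\{y-(\mu_k+\mu_l)/2\}+\log(\lambda_k/\lambda_l).\tag{1.1}$$
It involves only the union $S(\beta)$ of the supports of the $\gamma_{kl}$, and we assume $|S(\beta)|\le s$.

Let $R_{kl}=\|\Sigma^{-1/2}(\mu_k-\mu_l)\|$, with extreme values $R_{\min}$ and $R_{\max}$ over $k\ne l$. The loss of a rule $G$ is $\mathcal L(G)=\min_\Pi\mathbb P\{\Pi(G(X))\ne z\}$, where $(X,z)$ is a new observation and $\Pi$ ranges over relabelings. Its excess risk is $\mathcal E(G)=\mathcal L(G)-\mathcal L(G_{\rm opt})$.

Our first contribution is the exact order of the minimax excess risk,
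$$\min\Big\{1,\ \frac{s\log(ep/s)+\log\log n}{n}\Big\},$$
for every fixed $K\ge2$ and all $3\le s\le p$. Uniformly consistent clustering is therefore possible if and only if $s\log(ep/s)=o(n)$. The transformations contribute one additive term, which does not grow with $s$.

Second, one procedure attains this rate without an initial value, without knowing $K$ or $s$, and without any assumption on the $h_j$ beyond monotonicity. Its high-probability bound carries an additional factor $\exp(-cR_{\min}^2)$.

Third, we prove that the latent mixture is identifiable within our parameter class, with a Lipschitz inverse bound whose constant depends on neither the dimension nor $R_{\max}$. This is what replaces initialization.

These gains have a computational price. Our procedure searches over supports, and we make no new claim about the iterates of CESME.

### 1.2 Related works

The closest result is Theorem 3.1 of Zhang et al. (2026a). In the same model, Zhang et al. (2026b) bounded the error of spectral clustering by a multiple of $(n+p)/(nR_{\min}^2)$, under regularity conditions on the transformations, and used it to initialize CESME. Without transformations, Cai et al. (2019) obtained the minimax rate $s\log(p)/n$ under separation and initialization conditions; see also Azizyan et al. (2013). Feng and Zhuang (2026) studied a different semiparametric extension, based on elliptical components. Our model is a Gaussian mixture copula model (Bilgrau et al., 2016). Its supervised version was studied by Lin and Jeon (2003), Mai and Zou (2015), and Zhao and Wegkamp (2014).

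Several of our tools are borrowed. Minimum distance estimation goes back to Wolfowitz (1957). Proving inverse bounds for mixtures by contradiction follows Chen (1995) and Heinrich and Kahn (2018). Doss et al. (2023) and Bui (2026) used projections to obtain inverse bounds for untransformed Gaussian mixtures with bounded means. Truncated normal scores appear in Liu et al. (2009). The $\log\log n$ in our upper bound enters through a theorem of Bobkov and Ledoux (2019).

### 1.3 Organization of the paper

Section 2 defines the procedure, Section 3 states its guarantees, and Section 4 discusses limitations. Appendices A–D contain all proofs. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

## 2 A minimum distance estimator and the model-based clustering

### 2.1 Latent transformations via marginal quantiles

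We normalize the latent scale by $\Sigma_{jj}=1$ and $\sum_k\lambda_k\mu_k=0$. Define
$$M_j(y)=\sum_k\lambda_k\Phi(y-\mu_{kj}),\qquad T_j=M_j^{-1}\circ\Phi,\qquad V_j=T_j^{-1}(Y_j).$$
The vector $V$ has standard normal margins, and its law $Q_\beta$ is the copula of $X$ on the normal scale. If $F_j$ is the distribution function of $X_j$, then $g_j=T_j\circ\Phi^{-1}\circ F_j$. It is thus enough to estimate $\beta$ and the observable margins.

Replace the $r$th smallest entry in each column of the data by $n\int_{(r-1)/n}^{r/n}\Phi^{-1}(u)\,du$. Let $\widehat Q$ be the empirical law of the resulting $n$ rows.

### 2.2 Penalized fitting

For an additive function $f(v)=\sum_jf_j(v_j)$, put $\|f\|_{\rm Lip}^2=\sum_j{\rm Lip}(f_j)^2$. We compare laws through
$$D(P,Q)=\sup_{\|f\|_{\rm Lip}\le1}\Big|\int e^{{\rm i}f}\,d(P-Q)\Big|,$$
and write $D_J$ for the distance between their marginals on $J\subset\{1,\dots,p\}$. Additive functions are useful here because they remain additive after coordinatewise transformations.

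Let ${\rm pen}(m)=C_0\sqrt{m\log(ep/m)/n}$, with $C_0$ as in Lemma C.1, and define
$${\rm Cr}(\beta)=\max_{J\ne\emptyset}\big\{D_J(\widehat Q,Q_\beta)-{\rm pen}(|J|)\big\}+3\,{\rm pen}(|S(\beta)|).$$

**Algorithm 1.**

1. Choose $\widehat\beta$ within $1/n$ of the infimum of ${\rm Cr}$ over the set $\mathcal B_p$ of Section 3.1. This also selects $\widehat K$ and the support.
2. Let $\kappa=\min\{40\log(np)/n,\,1/10\}$. Let $\widehat F_j$ be the empirical distribution function of the $j$th feature, clipped to $[\kappa,1-\kappa]$.
3. Put $\widehat g_j=\widehat T_j\circ\Phi^{-1}\circ\widehat F_j$, where $\widehat T_j$ is computed from $\widehat\beta$.
4. Output the rule $\widehat G$ defined by (1.1) with $(\widehat\beta,\widehat g)$.

The criterion is continuous once $K$ and $S(\beta)$ are fixed. A measurable $\widehat\beta$ is therefore obtained by searching a countable set that is dense in each such stratum.

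## 3 Statistical Analysis

### 3.1 Conditions and parameter space

Fix positive constants $c_\lambda,c_\Sigma,B,\tau$. The letters $c,C$ denote positive constants that depend only on these four.

**Condition 3.1.** The normalization of Section 2.1 holds, $K\ge2$, $\lambda_k\ge c_\lambda$, $|\mu_{kj}|\le B$, and the eigenvalues of $\Sigma$ lie in $[c_\Sigma^{-1},c_\Sigma]$.

**Condition 3.2.** For all $k\ne l$ and all $j$, deleting the $j$th entry of $\gamma_{kl}$ leaves a vector with $\|(\gamma_{kl})_{-j}\|\ge\tau$.

Let $\mathcal B_p$ be the set of $\beta$ in dimension $p$ that satisfy both conditions. Let $\Theta(K,s,p)$ consist of all $(\beta,g)$ with $\beta\in\mathcal B_p$ having $K$ components and $|S(\beta)|\le s$.

Condition 3.1 follows from the assumptions of Zhang et al. (2026a). Rescaling their coordinates to unit within-cluster variance gives it with $B=(c_\Sigma/c_\lambda)^{1/2}$ and with $c_\Sigma^2$ in place of $c_\Sigma$. Their sparsity assumption gives $|S(\beta)|\le(K-1)s$, which affects only constants.

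To interpret Condition 3.2, note that
$$R_{kl}^2-(\mu_{kj}-\mu_{lj})^2={\rm Var}(\gamma_{kl}^\top Y\mid Y_j,z)\asymp\|(\gamma_{kl})_{-j}\|^2,$$
with constants $c_\Sigma^{\pm1}$. The condition thus asks that all features together separate each pair of clusters slightly better than any single feature does. It allows arbitrarily small fixed separations, and it holds whenever $R_{\min}^2\ge4B^2+c_\Sigma\tau^2$. The separation threshold of Zhang et al. (2026a) is expressed through constants in their proof, and we do not compare the two numerically.

Since $R_{kl}^2=\gamma_{kl}^\top(\mu_k-\mu_l)\le2B\sqrt s\,\|\gamma_{kl}\|$, the conditions imply
$$c\le R_{\min}\le R_{\max}\le C\sqrt s.\tag{3.1}$$

**Remark 1.** Condition 3.2 cannot be dropped. Take $K=2$, $\Sigma=I$, $\mu_1-\mu_2=Be_1$ and $h_j=T_j^{-1}$. Then $X\sim N(0,I)$ whatever the weights. The Bayes cell of cluster 1 has probability $1/2$ if $\lambda_1=1/2$, and larger probability if $\lambda_1>1/2$. No procedure is consistent for both models.

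### 3.2 Guarantees on the estimations

For two parameters in the same dimension, put $d(\beta,\tilde\beta)=\infty$ if $K\ne\tilde K$. Otherwise put
$$d(\beta,\tilde\beta)=\min_\Pi\sum_k\big(|\lambda_k-\tilde\lambda_{\Pi(k)}|+\|\mu_k-\tilde\mu_{\Pi(k)}\|\big)+\|\Sigma-\tilde\Sigma\|+\Big\{\sum_j\Big(\int|T_j-\tilde T_j|\,d\Phi\Big)^2\Big\}^{1/2}.$$

**Theorem 3.1.** For every dimension $q$ and all $\beta,\tilde\beta\in\mathcal B_q$,
$$\min\{1,d(\beta,\tilde\beta)\}\le C\,D(Q_\beta,Q_{\tilde\beta}).$$

In particular, the law of $X$ determines $\beta$ within $\mathcal B_p$, up to labels, and hence also determines $g$.

If $J\supset S(\beta)$, the marginal parameter $\beta_J$ has the same discriminant vectors as $\beta$, because $\Sigma_{JJ}(\gamma_{kl})_J=(\mu_k-\mu_l)_J$. So $\beta_J\in\mathcal B_{|J|}$, and Theorem 3.1 applies to it.

**Theorem 3.2.** Let $(\beta,g)\in\Theta(K,s,p)$ and $t\ge1$, and suppose that $\eta_t^2=\{s\log(ep/s)+R_{\max}^2t\}/n\le c$. With probability at least $1-e^{-t}/2$, we have $\widehat K=K$, and $J=S(\beta)\cup S(\widehat\beta)$ satisfies
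$$d(\beta_J,\widehat\beta_J)+{\rm pen}(|J|)\le C\eta_t.$$

### 3.3 Clustering guarantees

The next theorem is our main result.

**Theorem 3.3.** Let $n\ge3$, $(\beta,g)\in\Theta(K,s,p)$ and $t\ge1$, and put
$$\epsilon_t^2=\frac{s\log(ep/s)+\log\log n+R_{\max}^2t}{n}.$$
If $\epsilon_t\le c$, then with probability at least $1-e^{-t}-n^{-2}$,
$$\mathcal E(\widehat G)\le C\exp(-cR_{\min}^2)\,\epsilon_t^2.\tag{3.2}$$
With no restriction on the sample size,
$$\mathbb E\,\mathcal E(\widehat G)\le C\,\frac{s\log(ep/s)+\log\log n}{n}.\tag{3.3}$$

Taking $t=2\log n$ and using (3.1) recovers the bound $s\log(np)/n$ of Zhang et al. (2026a), with probability at least $1-n^{-1}$. When $s=p$, for example, (3.3) replaces $p\log(np)/n$ by $(p+\log\log n)/n$, and it allows $p=o(n)$.

**Theorem 3.4.** Suppose that $2\le K\le1/c_\lambda$, $c_\Sigma>1$ and $\tau\le(1-c_\Sigma^{-1})B/(2K)$. For all $n\ge3$ and $3\le s\le p$,
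$$\inf_{G}\ \sup_{\Theta(K,s,p)}\mathbb E\,\mathcal E(G)\asymp\min\Big\{1,\frac{s\log(ep/s)+\log\log n}{n}\Big\},$$
where the infimum is over all rules computed from the sample.

If $g$ is known, using it in place of $\widehat g$ gives (3.2) with $\eta_t$ in place of $\epsilon_t$, by the same proof. Unknown transformations therefore leave the order of the minimax risk unchanged exactly when $\log\log n=O\{s\log(ep/s)\}$.

## 4 Conclusions and Discussions

We have determined the minimax rate of clustering in the latent semiparametric mixture model, and shown that initialization and large separation are not statistically necessary.

Three limitations remain. First, Algorithm 1 is not a polynomial-time method. The statistical query and conditional lower bounds of Fan et al. (2018) and Brennan and Bresler (2020) indicate that efficient methods need about $s^2$ observations for sparse mixtures, even without transformations. Second, the procedure uses the four constants of Section 3.1, and the proof by compactness does not make the dependence on them explicit. Third, we have not optimized the exponent in (3.2).

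## Appendix A. Technical lemmas

Write $\mathbb E_k$ and ${\rm Var}_k$ for conditioning on $z=k$. For two parameters $\beta,\tilde\beta$, let $\Psi_j=\tilde T_j\circ T_j^{-1}$ and $\psi_j(y)=\Psi_j(y)-y$.

**Lemma A.1.** Under Condition 3.1 the following hold.

(a) $|T_j(v)-v|\le B$ and $1\le T_j'\le C_T$ for a constant $C_T$. Also $\varphi(y-a)\le CM_j'(y)$ whenever $a$ lies between two of the $\mu_{kj}$.

(b) If $K=\tilde K$ and $\eta=\max_k(|\lambda_k-\tilde\lambda_k|+|\mu_{kj}-\tilde\mu_{kj}|)$, then $\|\psi_j\|_\infty\le C\eta$ and $|\psi_j'(y)|\le C\eta/\varphi(|y|+3B)$.

*Proof.* Drop the index $j$. Stochastic ordering gives $|T(v)-v|\le B$. The function $I=\varphi\circ\Phi^{-1}$ is concave and symmetric about $1/2$, and $T'=I(M)/M'$ evaluated at $T(v)$. Concavity gives
$$M'(y)=\sum_k\lambda_kI(\Phi(y-\mu_k))\le I(M(y)).$$
For $|y|\ge B$, all the $\Phi(y-\mu_k)$ lie on one side of $1/2$, so $I(M)\le\max_kI(\Phi(y-\mu_k))\le M'/c_\lambda$. For $|y|\le B$, we have $M'\ge\varphi(2B)$. This bounds $T'$. If $a$ lies between $\mu_k$ and $\mu_l$, then $\varphi(y-a)\le e^{B^2/2}\max\{\varphi(y-\mu_k),\varphi(y-\mu_l)\}$, which completes (a).

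For (b), changing the means moves every quantile by at most $\eta$. Along the segment from $\lambda$ to $\tilde\lambda$, the derivative of a quantile $y$ is
$$-\sum_k(\tilde\lambda_k-\lambda_k)\Phi(y-\mu_k)/M'(y).$$
The weight differences sum to zero, so the numerator is at most $C\eta\min(M,1-M)\le C\eta I(M)\le C\eta M'$ in absolute value. Finally, $\psi'(y)=\{M'(y)-\tilde M'(\Psi(y))\}/\tilde M'(\Psi(y))$ gives the last bound. ∎

**Lemma A.2.** For additive $u(y)=\sum_ju_j(y_j)$, let $\sigma(u)^2=\sum_j\mathbb E\,u_j(Y_j)^2$. Then
$${\rm Var}_k\,u(Y)\le c_\Sigma\sum_j{\rm Var}_k\,u_j(Y_j)\le C\sigma(u)^2,\qquad|\mathbb E_ku(Y)-\mathbb E_lu(Y)|\le C\|\mu_k-\mu_l\|\,\sigma(u).$$

*Proof.* The variance inequality is known (Guo and Zhang, 2019). It follows from the Hermite expansion, because every entrywise power of the correlation matrix $\Sigma$ has norm at most $\|\Sigma\|$. For the second inequality, the derivative in $a$ of $\int u_j(y)\varphi(y-a)\,dy$ is bounded by the $L^2\{N(a,1)\}$ norm of $u_j$. Apply Lemma A.1(a) and Cauchy–Schwarz. ∎

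**Lemma A.3.** Consider finitely many sequences of points $c_{\mathcal C}\in\mathbb R^r$ whose mutual distances tend to infinity. Let the functions $H_{\mathcal C}$ be uniformly bounded and uniformly Lipschitz on a fixed ball. If $\sum_{\mathcal C}e^{{\rm i}\omega^\top c_{\mathcal C}}H_{\mathcal C}(\omega)\to0$ uniformly on the ball, then every $H_{\mathcal C}\to0$ uniformly.

*Proof.* Every subsequence has a further subsequence along which $H_{\mathcal C}\to\bar H_{\mathcal C}$ uniformly. By the Riemann–Lebesgue lemma, the squared $L^2$ norm of the sum tends to $\sum_{\mathcal C}\int|\bar H_{\mathcal C}|^2$. So all the limits vanish. ∎

The next lemma is a version of the projection device of Doss et al. (2023).

**Lemma A.4.** Given $N$ bounded linear functionals $\Lambda_i$ on a seminormed space, some $f$ in the unit ball satisfies $|\Lambda_if|\ge\|\Lambda_i\|/(4N^2)$ for all $i$.

*Proof.* Choose $f_i$ in the unit ball with $\Lambda_if_i\ge\|\Lambda_i\|/2$. Put $f=N^{-1}\sum_iU_if_i$, with $U_i$ independent and uniform on $[-1,1]$. Each inequality fails with probability at most $1/(2N)$. ∎

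Now index the coordinates of $\mathbb R^{r+1}$ by $0,\dots,r$, where $r\ge1$. Let $\rho=\sum_k\alpha_k\varphi_k$ be a finite sum, with $\alpha_k>0$ and $\varphi_k$ the density of $N(\nu_k,\Omega^{-1})$. Call $\rho$ *admissible* if the vectors $\xi_k=\Omega\nu_k$ remain distinct after coordinate $0$ is deleted.

**Lemma A.5.** Let $\rho$ be admissible.

(a) Let $\Psi={\rm id}+\psi$ act coordinatewise by increasing bi-Lipschitz maps, with $\psi$ bounded. If $\Psi$ pushes $\rho$ forward to an admissible $\tilde\rho$, then $\psi_0$ is constant.

(b) Let $\chi(w)=(\chi_a(w_a))_{a=0}^r$ be bounded and locally Lipschitz. If ${\rm div}(\chi\rho)+\sum_k\alpha_k\varphi_kP_k=0$ for polynomials $P_k$ of degree at most two, then $\chi_0$ is constant.

*Proof.* Choose $v\in\mathbb R^r$ so that $(\xi_k)_{-0}^\top v$ has a unique maximizer, say $k=1$. In (a), require the same for $\tilde\rho$. Require also that $b=\Omega_{0,-0}v\ne0$, unless $\Omega_{0,-0}=0$. A generic $v$ has these properties. We evaluate at $w=(x,\theta v)$ and let $\theta\to\infty$.

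(a) The Jacobian is bounded above and below, so $\log\rho(w)=\log\tilde\rho(\Psi(w))+O(1)$ everywhere. Write $\log\rho(w)=-w^\top\Omega w/2+u(w)$, where $u$ is Lipschitz, and decompose $\log\tilde\rho$ likewise. Comparing quadratic growth gives $\Omega=\tilde\Omega$. It follows that
$$w^\top\Omega\psi(w)=\tilde u(w)-u(w)+O(1).$$
Subtracting this relation at $(0,\theta v)$ from that at $(x,\theta v)$ gives $\theta b\{\psi_0(x)-\psi_0(0)\}=O(1)$. This settles the case $b\ne0$.

Otherwise $\Omega$ is block diagonal. The map $\Psi_0$ sends the conditional law of $w_0$ under $\rho$, given $w_{-0}=\theta v$, to that under $\tilde\rho$, given $w_{-0}=\Psi_{-0}(\theta v)=\theta v+O(1)$. By the choice of $v$, both laws converge to normal laws. Hence $\Psi_0$ is affine, and the bounded function $\psi_0$ is constant.

(b) Put $\pi_k=\alpha_k\varphi_k/\rho$. Dividing the equation by $\rho$ gives
$$\sum_a\chi_a'(w_a)+\sum_k\pi_k(w)\{\chi(w)^\top(\xi_k-\Omega w)+P_k(w)\}=0$$
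almost everywhere. The second sum is continuous, so each $\chi_a'$ has a continuous version and the identity holds everywhere. For fixed $x$, $\pi_1(x,\theta v)\to1$ exponentially fast. Subtracting the identity at $(0,\theta v)$ gives
$$\chi_0'(x)+(\xi_{10}-\Omega_{00}x)\chi_0(x)-P(x)-x\,\Omega_{0,-0}\,\chi_{-0}(\theta v)+\theta\big[b'x-b\{\chi_0(x)-\chi_0(0)\}\big]\to0,$$
for a constant $b'$ and a polynomial $P$ of degree at most two. The bracket must vanish. If $b\ne0$, then $\chi_0$ is affine and therefore constant.

Otherwise $\chi_0'+(\xi_{10}-\Omega_{00}x)\chi_0=P$. Subtracting a suitable affine function from $\chi_0$ gives a function $u$ of linear growth with $u'+(\xi_{10}-\Omega_{00}x)u=b''$, a constant. Multiply by $\exp(\xi_{10}x-\Omega_{00}x^2/2)$ and integrate. The integral over $\mathbb R$ gives $b''=0$, and then the integral over $(-\infty,x]$ gives $u=0$. Again $\chi_0$ is affine and therefore constant. ∎

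## Appendix B. Proof of Theorem 3.1

Suppose the theorem fails. Then there is a sequence of pairs $(\beta,\tilde\beta)$, in varying dimensions, with $\delta=\min\{1,d(\beta,\tilde\beta)\}>0$ and $D(Q_\beta,Q_{\tilde\beta})=o(\delta)$. We suppress the sequence index and pass to subsequences freely. In this appendix, implicit constants may depend on the subsequence.

We may assume that $K$ and $\tilde K$ are fixed and that one of two cases holds.

- In the *global case*, $\delta$ stays bounded away from zero.
- In the *local case*, $\delta=d\to0$, and we label the components optimally.

We may also assume that each $\|\mu_k-\mu_l\|$ either stays bounded or tends to infinity. Call the pair $(k,l)$ *near* or *far* accordingly, and do the same for $\tilde\beta$. To *group* finitely many sequences of points means to divide them into classes of bounded diameter whose mutual distances diverge.

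Let $Y$ and $\tilde Y$ follow the two latent mixtures. Since $\|f\circ\tilde T\|_{\rm Lip}\le C_T\|f\|_{\rm Lip}$,
$$\sup_{\|f\|_{\rm Lip}\le1/C_T}\big|\mathbb Ee^{{\rm i}f(\Psi(Y))}-\mathbb Ee^{{\rm i}f(\tilde Y)}\big|=o(\delta).\tag{B.1}$$
Put $\|\psi\|_{(k)}^2=\sum_j(\mathbb E_k|\psi_j(Y_j)|)^2$, and define $\|\psi\|_*$ in the same way with $\mathbb E$. Then $\|\psi\|_*$ is the last term of $d$, and it is comparable to $\max_k\|\psi\|_{(k)}$.

We use two facts. First, monotone couplings are optimal on the line, so Kantorovich duality gives, for any vector $b$,
$$\max_{\|f\|_{\rm Lip}\le1}\mathbb E_k\{f(\Psi(Y))-f(Y+b)\}=\|\psi-b\|_{(k)}.\tag{B.2}$$
Second, for any vectors $b_1,\dots,b_K$,
$$\max_k\|b_k\|+\|\psi\|_*\le C\max_k\|\psi-b_k\|_{(k)}.\tag{B.3}$$
Indeed, all the conditional marginal densities are bounded below on $[0,1]$, so the right side bounds every $\|b_k-b_l\|$. It also bounds $\|\sum_k\lambda_kb_k\|$, because $\mathbb E\psi(Y)=\mathbb E\tilde Y-\mathbb EY=0$.

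**Step 1: a crude bound.** We claim that
$$\max_j\|\psi_j\|_\infty=O(\delta),\qquad\|\psi\|_*=O(\delta).\tag{B.4}$$
Lemma A.1 gives the first bound. The second holds by definition in the local case.

In the global case, consider $\Lambda_{kl}f=\mathbb E_kf(\Psi(Y))-\mathbb E_lf(\tilde Y)$. Both mixtures have unit conditional variances, so (B.2) gives $\|\Lambda_{kl}\|=\|\psi-(\tilde\mu_l-\mu_k)\|_{(k)}$. Choose $f$ by Lemma A.4. The conditional variances of $f(\Psi(Y))$ and $f(\tilde Y)$ are bounded by Lemma A.2.

Group their $K+\tilde K$ conditional means, and choose a center $c_{\mathcal C}$ in each class. Let $H_{\mathcal C}$ be the difference between the contributions of class $\mathcal C$ to the two characteristic functions, centered at $c_{\mathcal C}$. By (B.1) and Lemma A.3, $H_{\mathcal C}(0)\to0$. All weights are at least $c_\lambda$, so each class contains components of both mixtures. Thus for each $k$ some $l$ has $\|\Lambda_{kl}\|=O(1)$, and (B.3) proves (B.4).

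From now on put $b_k=\mathbb E_k\psi(Y)$, so that $\|b_k\|=O(\delta)$.

**Step 2: each coordinate map is negligible.** We prove that
$$\max_j\mathbb E\,\psi_j(Y_j)^2=o(\delta^2).\tag{B.5}$$
Let $j$ attain the maximum. Call a bounded sequence of vectors *diffuse* if its sup norm tends to zero.

*A projection of fixed dimension.* Fix a small $\varepsilon>0$. Along a subsequence, any sequence of unit vectors is the sum of three parts: one with boundedly many nonzero entries, one of norm at most $\varepsilon$, and a diffuse part. To see this, let the $i$th largest absolute entry converge to $a_i$ for every $i$. Choose $N$ with $\sum_{i>N}a_i^2<\varepsilon^2$, and split the ranked entries at $N$ and at a sufficiently slowly diverging index.

Apply this to all the normalized $\gamma_{kl}$ and $\tilde\gamma_{kl}$. List $e_j$, then the other coordinate vectors so selected (at least one), and then the diffuse parts. Apply Gram–Schmidt, discarding residuals that tend to zero. This gives a matrix $A$ with a fixed number $r+1$ of orthonormal columns. Column $0$ is $e_j$, and every column is either a coordinate vector or diffuse. Each discriminant vector $\gamma$ lies within $2\varepsilon\|\gamma\|$ of the range of $A$.

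The discriminant vectors of $A^\top Y$ are $\gamma^\circ_{kl}=(A^\top\Sigma A)^{-1}A^\top\Sigma\gamma_{kl}$. Since $A\gamma_{kl}^\circ$ is the $\Sigma$-orthogonal projection of $\gamma_{kl}$,
$$\|A\gamma^\circ_{kl}-\gamma_{kl}\|\le2c_\Sigma\varepsilon\|\gamma_{kl}\|.$$
For sufficiently small $\varepsilon$, far pairs therefore remain far after projection, and near pairs satisfy
$$\|(\gamma^\circ_{kl})_{-0}\|\ge\tau/2.\tag{B.6}$$
The same holds for $\tilde\beta$.

*The diffuse columns.* If $u$ is a diffuse column, (B.4) gives
$$\sigma(u^\top\psi)^2\le\max_i\|\psi_i\|_\infty\,\|u\|_\infty\,\|\psi\|_*=o(\delta^2).$$
By Lemma A.2, $u^\top\psi(Y)=u^\top b_z+o(\delta)$ in $L^2$, and $u^\top(b_k-b_l)=o(\delta)$ for near pairs.

Let $b_k^\circ$ equal $A^\top b_k$ on the diffuse columns and zero elsewhere. Let $\Psi^\circ={\rm id}+\psi^\circ$ act by $\Psi_i$ on a column $e_i$ and by the identity on diffuse columns. With $Z=A^\top Y+b^\circ_z$ and $\tilde Z=A^\top\tilde Y$, we have $A^\top\Psi(Y)=\Psi^\circ(Z)+o(\delta)$ in $L^2$. By (B.1), the characteristic functions of $\Psi^\circ(Z)$ and $\tilde Z$ differ by $o(\delta)$ on a fixed ball.

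Group the component means of $Z$ and $\tilde Z$. Their entries on coordinate columns are bounded, so we may choose centers $c_{\mathcal C}$ that vanish there. Put
$$H_{\mathcal C}(\omega)=\sum_{k\in\mathcal C}\lambda_k\mathbb E_ke^{{\rm i}\omega^\top\Psi^\circ(Z-c_{\mathcal C})}-\sum_{l\in\mathcal C}\tilde\lambda_l\mathbb E_le^{{\rm i}\omega^\top(\tilde Z-c_{\mathcal C})}.$$
The functions $H_{\mathcal C}/\delta$ are uniformly bounded and Lipschitz on the ball. In the local case, this holds because $\psi^\circ$ and all parameter differences are $O(\delta)$. Lemma A.3 gives $H_{\mathcal C}/\delta\to0$.

*Passing to the limit.* Fix a class containing a component of $Z$, and let its weights, centered means and covariances converge. The limiting part $\rho$ of the density of $Z-c_{\mathcal C}$ is admissible by (B.6). The limiting Fourier transforms below are entire, so identities on the ball hold everywhere.

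In the global case, $\Psi^\circ$ converges locally uniformly. Its limit pushes $\rho$ forward to the corresponding part $\tilde\rho$ of the other mixture, which is also admissible. By Lemma A.5(a), $\psi_j$ converges to a constant.

In the local case, Lemma A.1(b) lets us assume that $\psi^\circ/\delta\to\chi$ locally uniformly, with $\chi$ bounded and locally Lipschitz. The parameter differences divided by $\delta$ converge as well. A first-order expansion of $H_{\mathcal C}$ gives
$$\int e^{{\rm i}\omega^\top w}\Big\{{\rm i}\omega^\top\chi(w)\rho(w)-\sum_k\alpha_k\varphi_k(w)P_k(w)\Big\}dw=0,$$
where the $P_k$ are polynomials of degree at most two, obtained by differentiating in the parameters. This is the equation of Lemma A.5(b), so $\psi_j/\delta$ converges to a constant.

In both cases the convergence is bounded and locally uniform, and $\mathbb E\psi_j(Y_j)=0$. The constant is therefore zero, and (B.5) follows.

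**Step 3: matching the Gaussian parameters.** By (B.5), $\sigma(u^\top\psi)=o(\delta)$ uniformly over unit vectors $u$. Lemma A.2 gives $u^\top\Psi(Y)=u^\top(Y+b_z)+o(\delta)$ in $L^2$, and $\|b_k-b_l\|=o(\delta)$ for near pairs. So the Gaussian mixtures $Y+b_z$ and $\tilde Y$ have characteristic functions within $o(\delta)$ on a fixed ball. Within each mixture, the means $m_k=\mu_k+b_k$, respectively $\tilde\mu_l$, stay a positive distance apart.

Restrict to the span of all these means and of a unit eigenvector attaining $\|\Sigma-\tilde\Sigma\|$. This subspace has bounded dimension. Group the means, apply Lemma A.3 as in Step 2, and pass to the limit in each class.

In the global case, the two limiting mixtures in each class are equal. Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), so their components coincide.

In the local case, let dots denote limits of parameter differences divided by $\delta$, and let $\nu_k$ be the distinct limits of the centered means. Then
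$$\sum_{k\in\mathcal C}e^{{\rm i}\omega^\top\nu_k}\{\dot\lambda_k+\lambda_k({\rm i}\omega^\top\dot m_k-\omega^\top\dot\Sigma\omega/2)\}=0.$$
Distinct exponentials are linearly independent over the polynomials, so all the dotted quantities vanish.

In both cases $K=\tilde K$ and, after relabeling,
$$\sum_k\big(|\lambda_k-\tilde\lambda_k|+\|\mu_k+b_k-\tilde\mu_k\|\big)+\|\Sigma-\tilde\Sigma\|=o(\delta).\tag{B.7}$$

**Step 4: removing the shifts.** Let $f$ be smooth and additive. Since $\tilde\Sigma-\Sigma$ has zero diagonal, the derivative of a Gaussian expectation of $e^{{\rm i}f}$ along the segment from $\Sigma$ to $\tilde\Sigma$ is
$$-\tfrac12\mathbb E\{e^{{\rm i}f}\,\nabla f^\top(\tilde\Sigma-\Sigma)\nabla f\}.$$
Changing the covariance thus costs at most $\|\Sigma-\tilde\Sigma\|\,\|f\|_{\rm Lip}^2/2$, and this extends to Lipschitz $f$ by approximation. By (B.7), we may replace $\tilde Y$ in (B.1) by $Y+b_z$.

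Let $k_0$ maximize $\|\psi-b_k\|_{(k)}$, and let $f$ attain (B.2) for $(k_0,b_{k_0})$. Put $u_k(y)=f(\Psi(y))-f(y+b_k)$ and $\Delta_k=\mathbb E_ku_k(Y)$. Then $\Delta_k=O(\delta)$ by (B.4), and $\sigma(u_k)=o(\delta)$ by (B.5). For near pairs, Lemma A.2 gives
$$|\Delta_k-\Delta_l|\le|\mathbb E_ku_k(Y)-\mathbb E_lu_k(Y)|+\|b_k-b_l\|=o(\delta).$$

By Lemma A.4, choose a bounded vector $v$ with $|v^\top(m_k-m_l)|\ge2\|m_k-m_l\|$ for all $k,l$. Put $F(y)=f(y)+v^\top y$. The conditional means of $F(Y+b_z)$ then have bounded differences for near pairs and diverging differences for far pairs. Its conditional variances are bounded. Moreover, Lemma A.2 gives $F(\Psi(Y))=F(Y+b_z)+\Delta_z+o(\delta)$ in $L^2$. Hence, uniformly for small real $\omega$,
$$\sum_k\lambda_k(e^{{\rm i}\omega\Delta_k}-1)\,\mathbb E_ke^{{\rm i}\omega F(Y+b_k)}=o(\delta).$$
Divide by $\delta$ and apply Lemma A.3. For the class $\mathcal C$ containing $k_0$,
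$$(e^{{\rm i}\omega\Delta_{k_0}}-1)\sum_{k\in\mathcal C}\lambda_k\mathbb E_ke^{{\rm i}\omega\{F(Y+b_k)-c_{\mathcal C}\}}=o(\delta).$$
For a sufficiently small fixed $\omega>0$, the sum has modulus at least $c_\lambda/2$, and $|\omega\Delta_{k_0}|\le1$. Therefore $\max_k\|\psi-b_k\|_{(k)}=\Delta_{k_0}=o(\delta)$.

Now (B.3) and (B.7) give $d(\beta,\tilde\beta)=o(\delta)$, contradicting $d\ge\delta$. ∎

## Appendix C. Proofs of Theorems 3.2 and 3.3

Let $Q_n$ be the empirical law of the unobserved vectors $V_1,\dots,V_n$. Let $W_{rj}$ be the Wasserstein distance of order $r$ between its $j$th margin and $N(0,1)$. Put
$$N_J=D_J(Q_n,Q_\beta)+\Big(\sum_{j\in J}W_{1j}^2\Big)^{1/2}.$$
By Jensen's inequality, the mean absolute difference between the scores of Section 2.1 and the $V_{ij}$ in column $j$ is at most $W_{1j}$. Hence $D_J(\widehat Q,Q_\beta)\le N_J$.

**Lemma C.1.** There is a constant $C_0$, depending only on $c_\Sigma$, with the following property. For $t\ge1$, with probability at least $1-e^{-t}/2$,
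$$N_J\le{\rm pen}(|J|)+CR_{\max}\sqrt{t/n}\quad\text{for all }J.$$

*Proof.* We may take $f_j(0)=0$ in the definition of $D_J$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathbb ED_J(Q_n,Q_\beta)\le C(\sum_{j\in J}\mathbb EZ_j^2)^{1/2}$, where, for independent signs $\varsigma_i$,
$$Z_j=\int_0^\infty\Big(\Big|\frac1n\sum_i\varsigma_i1\{V_{ij}>v\}\Big|+\Big|\frac1n\sum_i\varsigma_i1\{V_{ij}<-v\}\Big|\Big)dv.$$
Minkowski's inequality gives $\|Z_j\|_{L^2}\le2\int_0^\infty(\bar\Phi/n)^{1/2}$ and $\|W_{1j}\|_{L^2}\le\int(\Phi\bar\Phi/n)^{1/2}$. Thus $\mathbb EN_J\le C\sqrt{|J|/n}$, with an absolute constant.

Each $T_j^{-1}$ is 1-Lipschitz. So replacing the $Y_i$ by $Y_i'$ changes $N_J$ by at most $2n^{-1}\sum_i\|Y_i-Y_i'\|$. Let $\lambda^{(n)}$ be the empirical label frequencies. The conditional mean of $N_J$ given the labels depends only on $\lambda^{(n)}$, and for every $J$ it is at most
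$$\mathbb EN_J+CR_{\max}\big(\|\lambda^{(n)}-\lambda\|_1+\mathbb E\|\lambda^{(n)}-\lambda\|_1\big).$$
By Hoeffding's inequality, the last factor is at most $C\sqrt{t/n}$ with probability at least $1-e^{-t}/4$.

Given the labels, $N_J$ is a $2\sqrt{c_\Sigma/n}$-Lipschitz function of a standard Gaussian vector. It exceeds its conditional mean by $2\sqrt{2c_\Sigma x/n}$ with probability at most $e^{-x}$. Take $x=t+3|J|\log(ep/|J|)$. Summing over $J$ gives probability at most $e^{-t}\sum_{m\ge1}e^{-2m}<e^{-t}/4$. Since $R_{\max}\ge c$, the lemma follows. ∎

**Proof of Theorem 3.2.** Work on the event of Lemma C.1. Put $\xi=CR_{\max}\sqrt{t/n}$ and $\hat s=|S(\widehat\beta)|$. Comparison with the true parameter gives ${\rm Cr}(\widehat\beta)\le\xi+3\,{\rm pen}(s)+1/n$. For $J=S(\beta)\cup S(\widehat\beta)$, the triangle inequality then gives
$$D_J(Q_\beta,Q_{\widehat\beta})\le2\xi+1/n+3\,{\rm pen}(s)-3\,{\rm pen}(\hat s)+2\,{\rm pen}(|J|).$$
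The penalty is increasing and subadditive, so
$$D_J(Q_\beta,Q_{\widehat\beta})+{\rm pen}(|J|)\le2\xi+1/n+6\,{\rm pen}(s)\le C\eta_t.$$
Apply Theorem 3.1 to $\beta_J$ and $\widehat\beta_J$. ∎

We next control the margins at a new observation. Let $a=\Phi^{-1}(1-\kappa)\ge1$, and let $F_{nj}$ be the empirical distribution function of $V_{1j},\dots,V_{nj}$. Let $\check V_j$ be $\Phi^{-1}\circ F_{nj}$ clipped to $[-a,a]$. Then $\widehat g_j(X_j)=\widehat T_j(\check V_j(V_j))$.

**Lemma C.2.** Suppose that $40\log(np)/n\le1/10$. With probability at least $1-n^{-2}$, for all $j$, all $v$ and $r=1,2$,
$$|\check V_j(v)-v|\le4+(|v|-a)_+,\qquad\int|\check V_j(v)-v|^r\,d\Phi(v)\le4W_{rj}^r+\int(|v|-a)_+^r\,d\Phi(v).$$

*Proof.* Apply Chernoff's inequality at the tail levels $2^i\kappa$ and interpolate by monotonicity. Outside an event of probability at most $8pe^{-n\kappa/8}\le n^{-2}$, for all $j$,
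$$\frac{1-F_{nj}(v)}{\bar\Phi(v)}\in[\tfrac14,4]\quad(v\le a),\qquad\frac{F_{nj}(v)}{\Phi(v)}\in[\tfrac14,4]\quad(v\ge-a).$$
Put $w=\Phi^{-1}\circ F_{nj}$. Since $\bar\Phi(v+2)\le\bar\Phi(v)/4$ for $v\ge0$, these ratios give $|w(v)-v|\le4$ for $|v|\le a$. The first claim follows by monotonicity.

Write $|\check V_j(v)-v|^r$ as the integral of $r|x-v|^{r-1}$ over $x$ between $v$ and $\check V_j(v)$. The part with $|x|>a$ contributes $(|v|-a)_+^r$.

In the remaining part, $x$ lies between $v$ and $w(v)$, and we claim that $\varphi(v)\le4\varphi(x)$. This is clear if $|x|\le|v|$. If $x>|v|$, then $\bar\Phi(x)\ge1-F_{nj}(v)\ge\bar\Phi(|v|)/4$, and the claim follows from the concavity of $\varphi\circ\Phi^{-1}$. The case $x<-|v|$ is symmetric.

Finally, $v$ lies between $x$ and $F_{nj}^{-1}(\Phi(x))$. Integrating first in $v$ bounds this part by $4\int|x-F_{nj}^{-1}(\Phi(x))|^r\varphi(x)\,dx=4W_{rj}^r$. ∎

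**Proof of Theorem 3.3.** Write $\epsilon=\epsilon_t$. Bobkov and Ledoux (2019, Corollary 6.14) proved that $\mathbb EW_{2j}^2\le C\log\log n/n$ for $n\ge3$. Also, $W_{2j}$ is an $n^{-1/2}$-Lipschitz function of its standard normal sample, and $\log p\le s\log(ep/s)$. Hence $\max_jW_{2j}\le C\epsilon$ with probability at least $1-e^{-t}/2$.

Fix a sample for which this event and those of Lemmas C.1 and C.2 hold. Relabel $\widehat\beta$ as in Theorem 3.2, and restrict all vectors to $J=S(\beta)\cup S(\widehat\beta)$. Expectations now refer to a new observation.

*The transformations.* Let $\zeta_j=\widehat g_j(X_j)-Y_j$, and define $\psi$ from the pair $(\beta_J,\widehat\beta_J)$. Then
$$|\zeta_j|\le|\psi_j(Y_j)|+C_T|\check V_j(V_j)-V_j|,\qquad\|\psi\|_*+\max_j\|\psi_j\|_\infty\le C\epsilon.$$
For $U=(|V_j|-a)_+$ we have $\mathbb P(U>x)\le2\kappa e^{-ax-x^2/2}$. Thus $\mathbb EU\le2\kappa$ and $\mathbb EU^2e^{U^2/4}\le C\kappa/a^2$.

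Two estimates bound these terms. First, $\kappa/a^2\le C\log(ep)/n\le C\epsilon^2$, since $a^2\ge c\log n$ when $p\le n$, and $\kappa\le80\log(p)/n$ otherwise. Second, $|J|\log(ep/|J|)\le Cn\epsilon^2\le n$ by Theorem 3.2. This implies $\log^2(np)\le Cn\log(ep/|J|)$, and hence $|J|\kappa^2\le C\epsilon^2$.

Lemmas C.1 and C.2 now give
$$\sum_{j\in J}(\mathbb E|\zeta_j|)^2\le C\epsilon^2,\qquad\max_{j\in J}\mathbb E\,\zeta_j^2e^{c\zeta_j^2}\le C\epsilon^2.\tag{C.1}$$
For the second bound, note that $\zeta_j$ is bounded when $U\le1$, and that $|\zeta_j|\le CU$ otherwise.

*Reduction to pairs.* Fix $k\ne l$. Write $R=R_{kl}$, $\gamma=\gamma_{kl}$, $L=L_{kl}(Y)$ and $\bar\mu=(\mu_k+\mu_l)/2$, and let $\widehat L$ be the fitted log odds. Let $\varphi_k,\varphi_l,\bar\varphi$ be the normal densities with covariance $\Sigma$ and means $\mu_k,\mu_l,\bar\mu$. By Lemma A.1(a), (C.1) holds under each of them.

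If $G_{\rm opt}=k$ and $\widehat G=l$, then $L\ge0\ge\widehat L$. It therefore suffices to bound
$$\int|\lambda_k\varphi_k-\lambda_l\varphi_l|\,1\{|L|\le|\widehat L-L|\}.\tag{C.2}$$
Theorem 3.2 gives $\|\widehat\gamma-\gamma\|\le CR\epsilon$ and $\|\widehat\gamma\|\le CR$. Moreover,
$$\widehat L-L=u_0+\sum_ju_j(Y_j),\qquad u_j=(\widehat\gamma_j-\gamma_j)(Y_j-\bar\mu_j)+\widehat\gamma_j\zeta_j,$$
where $u_0$ is a constant with $|u_0|\le CR\epsilon$. Put $a_j=|\widehat\gamma_j|+|\widehat\gamma_j-\gamma_j|/\epsilon$, so that $\sum_ja_j^2\le CR^2$. Under each of the three densities, (C.1) allows us to write
$$u_j-\mathbb Eu_j=a_j\xi_j,\qquad\mathbb E\xi_j=0,\qquad\mathbb E\,\xi_j^2e^{c\xi_j^2}\le C\epsilon^2.\tag{C.3}$$

*The region $|L|\le R^2/8$.* Here
$$|\lambda_k\varphi_k-\lambda_l\varphi_l|=2\sqrt{\lambda_k\lambda_l}\,e^{-R^2/8}\,|\sinh(L/2)|\,\bar\varphi\le e^{-R^2/16}|L|\,\bar\varphi.$$
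Order the entries of $\gamma$ by absolute value and assign them alternately to two blocks $J_1,J_2$. Condition 3.2 gives $\|\gamma_{J_i}\|^2\ge\tau^2/2$ for both blocks. So under $\bar\varphi$, given either block of $Y$, the normal variable $L$ has variance at least $\tau^2/(2c_\Sigma)$ and hence a bounded density.

Write $\widehat L-L=U_1+U_2$, where $U_i$ depends only on $Y_{J_i}$ and $U_1$ includes $u_0$. Conditioning on $Y_{J_i}$ gives
$$\int|L|\,1\{|L|\le|\widehat L-L|\}\,\bar\varphi\le\sum_{i=1}^2\int|L|\,1\{|L|\le2|U_i|\}\,\bar\varphi\le C\sum_{i=1}^2\int U_i^2\,\bar\varphi.$$
Under $\bar\varphi$, each $U_i$ has mean $O(R\epsilon)$ by (C.1). Its variance is $O(R^2\epsilon^2)$ by (C.3) and the Gaussian variance inequality in Lemma A.2. This region contributes at most $CR^2e^{-R^2/16}\epsilon^2$ to (C.2).

*The region $|L|>R^2/8$.* Under $\varphi_k$ or $\varphi_l$, the mean of $\widehat L-L$ is at most $CR^2\epsilon\le R^2/16$ in absolute value. It remains to bound the probability that $\Xi=\sum_ja_j\xi_j$ exceeds $R^2/16$ in absolute value.

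We use Theorem 1(i) of Chen et al. (2015): for a Gaussian vector $Y$ with unit variances and covariance at most $c_\Sigma I$, and nonnegative functions $w_j$,
$$\mathbb E\prod_jw_j(Y_j)\le\prod_j\{\mathbb E\,w_j(Y_j)^{c_\Sigma}\}^{1/c_\Sigma}.$$
By Taylor's formula and (C.3),
$$1\le\mathbb Ee^{x\xi_j}\le1+\tfrac12x^2\,\mathbb E\,\xi_j^2e^{|x\xi_j|}\le1+\epsilon^2(e^{Cx^2}-1).$$
For $\epsilon\le1$ and $y_j\ge0$, induction gives $\prod_j\{1+\epsilon^2(e^{y_j}-1)\}\le1+\epsilon^2(e^{\sum_jy_j}-1)$. Hence $\mathbb Ee^{x\Xi}\le1+\epsilon^2e^{Cx^2R^2}$ for every real $x$. Markov's inequality for $\cosh(x\Xi)-1$, with a small fixed $x>0$, now gives
$$\mathbb P(|\Xi|>R^2/16)\le\frac{\epsilon^2e^{Cx^2R^2}}{\cosh(xR^2/16)-1}\le C\epsilon^2e^{-cR^2},$$
where we used $R\ge c$. Summing over the pairs $(k,l)$ proves (3.2).

Finally, let $r_n=\{s\log(ep/s)+\log\log n\}/n$. By (3.1), $\epsilon_t^2\le Cr_nt$. Since $\mathcal E\le1$, the bound $\mathbb P\{\mathcal E(\widehat G)>Cr_nt\}\le e^{-t}+n^{-2}$ holds for all $t\ge1$, whether or not $\epsilon_t\le c$. Integrating this tail bound over $[0,1]$ proves (3.3). ∎

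## Appendix D. Proof of Theorem 3.4

The upper bound is (3.3). For the lower bound we use two families with $\lambda_k=1/K$. Put $x_k=(B/K)\{k-(K+1)/2\}$. Each family involves a small parameter $\alpha$, and its joint laws $P$ of $(X,z)$ lie within total variation $C\alpha$ of the law $P_0$ obtained at $\alpha=0$. We use the methods of Fano and Assouad (Tsybakov, 2009, Chapter 2).

*Removing the relabeling.* Let $\mathcal E_P^0$ be the excess risk without minimization over $\Pi$, so that $|\mathcal E^0_P-\mathcal E^0_{P_0}|\le C\alpha$. Relabel the output of any procedure so as to minimize $\mathcal E^0_{P_0}$.

For a small constant $c_1$, any rule with $\mathcal E^0_{P_0}\le c_1$ agrees with the Bayes rule of $P_0$ on more than half of each of its $K$ cells. Two such relabelings of one rule therefore send the same labels to $1,\dots,K$. For small $\alpha$, it follows that the relabeled output has $\mathcal E_P^0=\mathcal E_P$ whenever $\mathcal E_P\le c_1/2$. In all cases, $\mathcal E_P^0\le2\mathcal E_P/c_1$. It thus suffices to bound $\mathcal E^0_P$ from below, and we may reveal the training labels.

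*The sparse term.* Suppose that $s\log(ep/s)$ exceeds a large constant, and let $m=\min\{s-2,\lfloor(p-2)/4\rfloor\}$. By Lemma 4.10 of Massart (2007), there are $N$ vectors $\omega\in\{0,1\}^{p-2}$, each with $m$ ones, with pairwise Hamming distances at least $m/2$ and
$$\log N\ge cm\log\{(p-2)/m\}\ge cs\log(ep/s).$$
Take $g={\rm id}$, $\Sigma=I$ and $\mu_k=x_ku_\omega$, where
$$u_\omega=\big(\sqrt{(1-\alpha^2)/2},\ \sqrt{(1-\alpha^2)/2},\ \alpha\omega/\sqrt m\big).$$
For $\alpha\le1/2$ these models belong to $\Theta(K,s,p)$. The Kullback–Leibler divergence between any two labeled samples is at most $Cn\alpha^2$.

The Bayes rule thresholds $u_\omega^\top y$ at the midpoints of the $x_k$. Let $\theta$ be the first midpoint. For two different directions, write $u'=u\cos\vartheta+u^\perp\sin\vartheta$, where $\vartheta\asymp\alpha$. Consider the set
$$\theta+\vartheta\le u^\top y\le\theta+2\vartheta,\qquad-6\le(u^\perp)^\top y\le-5.$$
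For small $\alpha$, we have $\theta-6\vartheta\le u'^\top y\le\theta-\vartheta$ on this set, so the two Bayes labels differ. In each model, the Bayes label exceeds every other label in joint density by at least $c\vartheta$ times the $N(0,I)$ density. The set has $N(0,I)$ measure at least $c\vartheta$.

The two excess risks of any rule therefore sum to at least $c\alpha^2$. Fano's inequality with $\alpha^2=c\min\{1,\log(N)/n\}$ gives the lower bound $c\min\{1,s\log(ep/s)/n\}$.

*The transformation term.* Let $\varrho=1-c_\Sigma^{-1}$. Let $\Sigma$ be the identity except that $\Sigma_{12}=\Sigma_{21}=\varrho$, and take $\mu_k=x_ke_1$. Then $\gamma_{kl}=(x_k-x_l)(e_1-\varrho e_2)/(1-\varrho^2)$, so both conditions hold.

For $1\le i\le\lfloor\log n\rfloor$, let $\mathcal I_i=[\sqrt i,\sqrt{i+1}]$. Its length is $\ell_i\asymp i^{-1/2}$, and its standard normal mass $\pi_i$ satisfies $n\pi_i\ge c$. Put $\alpha_i=\alpha/\sqrt{n\pi_i}$. For $\omega_i\in\{0,1\}$, define
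$$g_2(x)=x+\sum_i\omega_i\alpha_i\ell_i\sin^2\{\pi(x-\sqrt i)/\ell_i\}\,1\{x\in\mathcal I_i\},$$
and let the other transformations be the identity. For a small constant $\alpha$, the map $g_2$ is strictly increasing and sends each $\mathcal I_i$ onto itself.

The variable $X_2$ is independent of $z$. Its density $g_2'\varphi(g_2)$ equals $\varphi\cdot\{1+O(\alpha_i)\}$ on $\mathcal I_i$, because $\ell_i\sqrt i\le1$. Also,
$$X_1\mid(X_2,\,z=k)\sim N\big(x_k+\varrho g_2(X_2),\,1-\varrho^2\big).$$
Changing one bit $\omega_i$ therefore gives a divergence of at most $Cn\pi_i\alpha_i^2=C\alpha^2$ between labeled samples.

Given $X_2=x\in\mathcal I_i$, this change moves the Bayes thresholds for $X_1$ by $\Delta(x)=\varrho\alpha_i\ell_i\sin^2\{\pi(x-\sqrt i)/\ell_i\}$. On the middle third of the gap between the two first thresholds, the Bayes labels differ, and each leads by at least $c\Delta(x)$ in conditional joint density. So the two conditional excess risks of any rule sum to at least $c\Delta(x)^2$. Integrating over $\mathcal I_i$ gives at least $c\pi_i\alpha_i^2\ell_i^2\ge c\alpha^2/(in)$.

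The strips $\{X_2\in\mathcal I_i\}$ have disjoint interiors, so Assouad's argument gives the lower bound
$$\frac cn\sum_{i\le\log n}\frac1i\ \ge\ \frac{c\max(1,\log\log n)}{n}.$$
This also covers the sparse term when $s\log(ep/s)$ is bounded. Combining the two families completes the proof. ∎
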